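# The Christoffel function of noisy algebraic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ have a density on a real algebraic set, which may have singularities, and let $\mu_\varepsilon$ be its convolution with bounded noise of amplitude $\varepsilon$. We prove that the normalized Christoffel function of $\mu_\varepsilon$ converges as the degree tends to infinity and $\varepsilon$ tends to zero, with no relation imposed between the two. The limit is the density of the data divided by a reference density on the normal bundle, which depends only on the support. Density recovery therefore survives noise, but its calibration changes. On a smooth compact irreducible hypersurface $\{g=0\}$, the new reference measure agrees with the noiseless one if and only if $|\nabla g|$ is constant. If the leading form of $g$ is nonsingular, this happens only for spheres. We also obtain a finite sample version and the limit of the equilibrium measures of thin tubes.

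## 1 Introduction

### Data close to an algebraic set

Pauwels, Putinar and Lasserre [16] studied the moment matrix of data lying exactly on a real algebraic set. Its rank gives the dimension of the set. Its Christoffel function gives the density, provided a suitable reference measure is available, as on spheres, ellipsoids and their products.

They present this as a first step towards noisy, or *near-singular*, data, and leave that case open [16, Section 7]. In support of stability they show that the Christoffel function is continuous under perturbations $\mathbf M+l\mathbf A$ of the moment matrix, with $\mathbf A\succeq0$ fixed.

Additive noise does not act in this way. A polynomial vanishing to order $k$ on the set has size $\varepsilon^k$ on the data. After normalization it contributes as much to the Christoffel–Darboux kernel as any other polynomial, however small $\varepsilon$ is. In high degree such polynomials account for almost all of the dimension. The question is whether the Christoffel function still has a limit, and whether the density can be read from it.

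### Asymptotics of the Christoffel function

For a fixed measure in one variable, the normalized Christoffel function tends to the density with respect to the equilibrium measure [14, 20]. In several variables, a weak form of this statement holds in great generality [4]. Kroó and Lubinsky [12] transfer pointwise limits from one measure to another with the same support. Berman and Ortega-Cerdà [5] find the order of magnitude on compact algebraic manifolds. Huang [11] recently obtained the pointwise limit on centrally symmetric convex bodies, and Bentancur, Henrion and Velasco [3] recover densities on varieties with mollified kernels.

In all these works the support is fixed. For noisy data, González-Sanz, Mordant, Samperio and Sen [10] estimate the equations of the set by debiasing a moment matrix of fixed degree. We know of no earlier high degree asymptotics for supports that collapse onto a general algebraic set.

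### Results

(i) The Christoffel function of $\mu_\varepsilon$ has a locally uniform *joint* limit as $d\to\infty$ and $\varepsilon\to0$ (Theorem 1). The support may have any codimension, singular points and a boundary. The limit determines the density without knowledge of $\varepsilon$.

(ii) The equilibrium measures of the $\varepsilon$-neighborhoods of the support converge (Corollary 1). For smooth supports, the limit in (i) is reached from a number of samples that is polynomial in $d$ and independent of $\varepsilon$ (Corollary 2).

(iii) For hypersurfaces we compute the limit and decide when it agrees with the noiseless one (Theorem 2). It does on spheres, and generically it does not. At the tips of an ellipse of aspect ratio $R$, arbitrarily small noise inflates the density estimate by the factor $(1+R)/2$.

Several ingredients are borrowed. Expressing an equilibrium density as the volume of a convex body of frequencies goes back to [1, 2, 7]. Rescaling polynomials to entire functions follows Lubinsky [13]. Needle polynomials are used as in [12, 16], and plane waves are built from products of Chebyshev polynomials as in [11]. The limiting algebra comes from deformation to the normal cone [9]; see [6] and [22] for related uses in interpolation and Kähler geometry. The main new step is a transport estimate that is uniform in the noise level (Lemma 3). Combined with conservation of dimension, it yields the joint limit.

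### Organisation of the paper

Section 2 recalls the noiseless theory and Section 3 introduces the noise. The main result is in Section 4, hypersurfaces are treated in Section 5, and Section 6 discusses what remains open. Proofs are collected in Section 7. Three estimates of a classical kind are in the Appendix.

## 2 The noiseless case

### 2.1 Notations and definitions

Let $\mathbb R_d[X]$ be the space of polynomials of degree at most $d$ on $\mathbb R^p$, of dimension $s(d)\sim d^p/p!$. Let $B$ be the closed unit ball and $T_k$ the Chebyshev polynomial of degree $k$. A compactly supported probability measure $\mu$ has moment matrix $\mathbf M_{\mu,d}$ and Christoffel function
$$\Lambda_{\mu,d}(z)=\min\Big\{\int P^2d\mu:\ P\in\mathbb R_d[X],\ P(z)=1\Big\}.$$

For a finite dimensional space $E$ of continuous functions on $\operatorname{supp}\mu$, put
$$\kappa_E(z)=\max\Big\{Q(z)^2:\ Q\in E,\ \int Q^2d\mu\le1\Big\}.$$
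This is the sum of the squares of an orthonormal basis. Thus $\kappa_E\,\mu/\dim E$ is a probability measure, the *Bergman measure* of $E$. For the polynomials of degree at most $d$ we have $\kappa_E=1/\Lambda_{\mu,d}$.

### 2.2 Equilibrium measures

We use the following known results.

**(F1)** [4, Theorems B and C]. Let $\mu$ have non-pluripolar compact support in $\mathbb C^p$, or in the affine part of a smooth projective variety, and let $\psi$ be continuous on the support. Assume the Bernstein–Markov property: on $E_D=e^{D\psi}\mathbb R_D[X]$, the supremum norm and the $L^2(\mu)$ norm agree up to a factor $e^{o(D)}$. Then the Bergman measures of $E_D$ converge weakly to the equilibrium measure of the support with weight $e^\psi$. This remains true if $\mu$ is multiplied by functions that depend on $D$ and are uniformly $e^{o(D)}$. We only use this for real supports. The area measure of a compact, real analytic, maximally totally real submanifold has the Bernstein–Markov property for every $\psi$ [4, Section 1].

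**(F2)** [5, Theorems 2 and 4, Proposition 7, (1.8)]. Let $V$ be a compact nonsingular real algebraic variety of dimension $n$ with its area measure. Then $1/\Lambda_d\asymp d^n$, and the Bergman measures converge weakly to the equilibrium measure $\mu_V$, whose density is bounded above and below. For Lebesgue measure on $B$ one has $1/\Lambda_d\le Cd^{p+1}$ on $B$.

Thus $\mu_V$ is the reference measure for noiseless data.

## 3 The near-singular case

### 3.1 Main assumptions

Let $Z=\operatorname{supp}\mu$. Let $V$ be its Zariski closure, $\mathcal I$ the ideal of $V$, $\mathrm{HF}$ its Hilbert function, and $V_{\mathbb C}$ the complex zero set of $\mathcal I$.

**Assumption 1.** The set $Z$ is compact and all irreducible components of $V$ have dimension $n<p$. There is a polynomial $b$ such that $Z^\circ=Z\cap\{b\ne0\}$ is open in $V$ and consists of regular points of $V$. Finally $\mu=f\sigma$, where $\sigma$ is the area measure of $Z^\circ$ and $f$ is continuous and positive on $Z^\circ$.

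Every compact semialgebraic set of pure dimension $n$ supports such measures: take $b$ vanishing on its boundary and on the singular locus. No condition is placed on $f$ near $\{b=0\}$.

**Assumption 2.** The noise has law $\nu=\rho(y)\,dy$, where $\rho$ is bounded, continuous and positive on the open unit ball, and zero elsewhere.

Both assumptions are in force throughout. We write $\mu_\varepsilon$ for the law of $x+\varepsilon y$ when $(x,y)$ has law $\mu\otimes\nu$. On $K=Z\times B$ we use the supremum norm $\|\cdot\|_\infty$ and the $L^2(\mu\otimes\nu)$ norm $\|\cdot\|_2$.

### 3.2 Departure from the noiseless case

For $\varepsilon>0$ consider the following space of functions on $V\times\mathbb R^p$:
$$A_d^\varepsilon=\{(x,y)\mapsto P(x+\varepsilon y):\ P\in\mathbb R_d[X]\}.$$
Let $\mathcal I_d^{(k)}$ consist of the $P\in\mathbb R_d[X]$ whose derivatives of order less than $k$ vanish on $V$. For such $P$ put $P^{[k]}(x,y)=D^kP(x)[y,\dots,y]/k!$, and define
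$$A_d^0=\operatorname{span}\{P^{[k]}:\ k\ge0,\ P\in\mathcal I^{(k)}_d\}.$$
All these functions are polynomials of degree at most $d$ in $(x,y)$.

**Lemma 1.** *For every $\varepsilon\ge0$ we have $\dim A_d^\varepsilon=s(d)$ and $A_d^\varepsilon A_e^\varepsilon\subset A^\varepsilon_{d+e}$. For fixed $d$, the space $A^\varepsilon_d$ has a basis depending continuously on $\varepsilon\in[0,\infty)$.*

Write $\kappa_d^\varepsilon=\kappa_{A_d^\varepsilon}$, computed with respect to $\mu\otimes\nu$. For $\varepsilon>0$,
$$\kappa_d^\varepsilon(x,y)=1/\Lambda_{\mu_\varepsilon,d}(x+\varepsilon y).$$

**Proposition 1.** *Fix $d$ and let $\varepsilon\to0$. Exactly $\dim\mathcal I_d^{(k)}/\mathcal I_d^{(k+1)}$ eigenvalues of $\mathbf M_{\mu_\varepsilon,d}$ have order $\varepsilon^{2k}$. Moreover $\kappa_d^\varepsilon\to\kappa_d^0$ uniformly on $K$.*

Thresholding therefore recovers the rank $\mathrm{HF}(d)$, as suggested in [16]. The Christoffel function, however, is discontinuous at $\varepsilon=0$: the integral of $\kappa_d^0$ is $s(d)$, whereas that of $1/\Lambda_{\mu,d}$ is $\mathrm{HF}(d)$.

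## 4 Joint asymptotic behavior

### 4.1 Construction of the reference density

The limit lives on the $p$-dimensional manifold
$$\Omega=\{(x,y):\ x\in Z^\circ,\ y\perp T_xV,\ |y|<1\}\subset K.$$
It carries the measure $d\mathrm{vol}=d\sigma(x)\,dy$, where $dy$ is Lebesgue measure on the normal space. The signal and the normal component of the noise have the joint density
$$F(x,y)=f(x)\rho_x(y),\qquad\rho_x(y)=\int_{T_xV}\rho(y+t)\,dt.$$

We use analytic charts of $\Omega$ in which $\mathrm{vol}$ is Lebesgue measure, and take gradients in these charts. For $w\in\Omega$ and $\varepsilon\ge0$ define the symmetric convex set
$$S^\varepsilon(w)=\overline{\operatorname{conv}}\,\big\{\nabla Q(w)/e:\ e\ge1,\ Q\in A_e^\varepsilon,\ \|Q\|_\infty<1\big\}.\tag{1}$$
Its volume $|S^\varepsilon(w)|$ is independent of the chart. Put
$$\omega_\varepsilon(w)=\frac{p!}{(2\pi)^p}\,|S^\varepsilon(w)|,\qquad\omega=\omega_0,\qquad\bar\omega(x)=\int\omega(x,y)\,dy.$$
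These functions depend on $Z$, but not on $f$ or $\rho$.

### 4.2 Main result

**Theorem 1.** *The function $\omega$ is a continuous positive probability density on $\Omega$. For every compact $L\subset\Omega$,*
$$\lim_{\substack{d\to\infty\\ \varepsilon\to0^+}}\ \sup_{(x,y)\in L}\left|\,s(d)\,\Lambda_{\mu_\varepsilon,d}(x+\varepsilon y)-\frac{f(x)\rho_x(y)}{\omega(x,y)}\right|=0,$$
*where $d$ and $\varepsilon$ tend to their limits independently.*

If the noise is radial, then $\rho_x(0)$ is constant. Hence $\omega(x,0)\Lambda_{\mu_\varepsilon,d}(x)$ recovers $f$ up to normalization, with no knowledge of $\varepsilon$ or $\rho$. If a group of Euclidean isometries acts transitively on $Z$, then $\omega(x,0)$ is constant too. This covers the circle, the sphere and the bi-torus used in the experiments of [16].

**Corollary 1.** *As $\varepsilon\to0$, the equilibrium measure of the tube $Z+\varepsilon B$ converges weakly to $\bar\omega\sigma$.*

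### 4.3 Finite sample approximation

**Corollary 2.** *Suppose that $Z^\circ=V$ is irreducible and that $\rho$ is bounded below on the open unit ball. Then Theorem 1 holds in probability with $\mu_\varepsilon$ replaced by the empirical measure of $N$ independent samples from $\mu_\varepsilon$, provided $N/(d^{\,n+p+1}\log d)\to\infty$.*

## 5 Hypersurfaces

In this section $p\ge2$ and $Z^\circ=V$ is a compact, irreducible, nonsingular hypersurface. Thus $\mathcal I=(g)$, with $\nabla g\ne0$ on $V$. Put $m=\deg g$ and write normal vectors as $y=t\nabla g/|\nabla g|$. Let $\mu_V^\alpha$ be the equilibrium measure of $V$ with weight $|\nabla g|^\alpha$, so that $\mu_V^0=\mu_V$.

**Theorem 2.**

1. *We have $\omega(x,t)=\bar\omega(x)/(\pi\sqrt{1-t^2})$.*

2. *If $|\nabla g|$ is constant on $V$, then $\bar\omega\sigma=\mu_V$. Otherwise*
$$\int\log|\nabla g|\ \bar\omega\,d\sigma>\int\log|\nabla g|\,d\mu_V .$$

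3. *Suppose that the leading form of $g$ has no critical point in $\mathbb C^p\setminus\{0\}$. Then $\bar\omega\sigma=\mu_V$ if and only if $V$ is a sphere.*

4. *If the projective closure of $V_{\mathbb C}$ is smooth, then*
$$\bar\omega\sigma=\int_0^1p(1-u)^{p-1}\,\mu_V^{\alpha(u)}\,du,\qquad\alpha(u)=\frac{u}{m(1-u)}.$$

The hypotheses in parts 3 and 4 hold for generic $g$. The discrepancy in part 2 can be arbitrarily large, even for a conic.

**Corollary 3.** *On the ellipse $(R\cos\theta,\sin\theta)$, $R>1$, the density of $\bar\omega\sigma$ with respect to $\mu_V=d\theta/2\pi$ equals $2/(1+R)$ at $x=(\pm R,0)$. At these points,*
$$\frac{s(d)\Lambda_{\mu_\varepsilon,d}(x)}{\pi\rho_x(0)}\longrightarrow\frac{1+R}{2}\cdot\frac{d\mu}{d\mu_V}(x).$$

## 6 Discussion

Proposition 1 carries no uniformity in $d$, and uniformity cannot be obtained from a finite set of generators. Indeed, the graded algebra $\bigoplus_dA^0_d$ need not be finitely generated, already for sixteen generic points in the plane [15]. The proof of Theorem 1 avoids this difficulty by showing that the bodies $S^\varepsilon$ can only jump down at $\varepsilon=0$. A jump would lose volume, which the identity $\dim A_d^0=s(d)$ forbids.

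This argument gives no rate of convergence. It does not cover unbounded noise, or pointwise behavior on $\{b=0\}$. We also do not know whether the hypothesis on the leading form can be removed from Theorem 2(3).

## 7 Proofs

### 7.1 Fixed degree, proofs of Lemma 1 and Proposition 1

For $P\in\mathcal I^{(k)}_d$, the function $\varepsilon^{-k}P(x+\varepsilon y)$ on $V\times\mathbb R^p$ is a polynomial in $\varepsilon$, equal to $P^{[k]}$ at $\varepsilon=0$. This gives $A_d^0A_e^0\subset A^0_{d+e}$.

Choose a basis $(P_i)$ of $\mathbb R_d[X]$ adapted to the filtration $(\mathcal I^{(k)}_d)_k$, which ends with $\mathcal I_d^{(d+1)}=0$. Let $k_i$ be the order of $P_i$. The map $P\mapsto P^{[k]}$ has kernel $\mathcal I_d^{(k+1)}$, and its values are homogeneous of degree $k$ in $y$. Hence the $P_i^{[k_i]}$ form a basis of $A_d^0$, and the functions $\varepsilon^{-k_i}P_i(x+\varepsilon y)$ form the required continuous basis.

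Since $K$ is Zariski dense in $V\times\mathbb R^p$, the Gram matrix $G_\varepsilon$ of this basis has a positive definite limit. Thus $\kappa^\varepsilon_d\to\kappa_d^0$. In the basis $(P_i)$ the moment matrix is $\Delta G_\varepsilon\Delta$, with $\Delta=\operatorname{diag}(\varepsilon^{k_i})$. It lies between two constant multiples of $\Delta^2$, and the min-max principle gives the orders of the eigenvalues. ∎

### 7.2 Local estimates

Fix $w_0=(x_0,y_0)\in\Omega$ and a chart centered at $w_0$. Let $U$ be the real ball of radius $r$ in this chart. We take $r$ so small that the chart extends holomorphically, with values in $V_{\mathbb C}\times\mathbb C^p$, beyond the complex ball of radius $8r$. We let $0\le\varepsilon\le\varepsilon_0$, and decrease $r$ and $\varepsilon_0$ when necessary. Constants do not depend on $\varepsilon$ or $d$. The letter $\ell$ denotes a fixed, sufficiently large integer.

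**Retraction.** For $x$ in a small neighborhood $O$ of $x_0$ in $V$ and $|y|\le2$, let $x'$ be the point of $V$ nearest to $x+\varepsilon y$. Put
$$r_\varepsilon(x,y)=\Big(x',\ y+\frac{x-x'}{\varepsilon}\Big).$$
The point $x'$ is analytic in $(x,y,\varepsilon)$ and equals $x$ at $\varepsilon=0$. So $r_\varepsilon$ extends analytically to $\varepsilon=0$, where it replaces $y$ by its normal component. It fixes the points of the chart. Every $Q\in A_d^\varepsilon$ satisfies $Q\circ r_\varepsilon=Q$. This is clear for $\varepsilon>0$, and follows for $\varepsilon=0$ from Lemma 1.

Let $K_{\rm in}=K\cap r_\varepsilon^{-1}(U)$ and $K_{\rm out}=K\setminus K_{\rm in}$. On $K_{\rm in}$, an element of $A^\varepsilon_d$ takes only the values it takes on $U$.

**Density.** In the chart, the image of $\mu\otimes\nu$ under $r_\varepsilon$ has a density $F_\varepsilon$. To compute it, parametrize $V$ analytically by $u\mapsto x(u)$ and write $d\mu=\tilde f(u)\,du$. The map $(x,y)\mapsto x+\varepsilon y$ on $\Omega$ has Jacobian $\varepsilon^{p-n}J_\varepsilon$, with $J_\varepsilon$ analytic and $J_0=1$. Therefore
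$$F_\varepsilon(x(u),y)=J_\varepsilon\int\rho\Big(y-\frac{x(u+\varepsilon t)-x(u)}{\varepsilon}\Big)\tilde f(u+\varepsilon t)\,dt,\qquad F_0=F,$$
where $t$ ranges over a fixed ball.

The squared norm of the argument of $\rho$ is analytic in $t$ and less than $1$ at $t=0$. It therefore equals $1$ only on a null set. By dominated convergence, $F_\varepsilon(w)$ is jointly continuous in $(\varepsilon,w)$. It is also positive.

**Growth.** Call $Q\in A^\varepsilon_d$ *normalized* if $\|Q\|_\infty\le1$ or $d^p\|Q\|_2^2\le1$. By Lemma A.1 applied to $Z^\circ\times\operatorname{int}B$, such a $Q$ satisfies
$$|Q|\le C^d\quad\text{on any given compact subset of }V_{\mathbb C}\times\mathbb C^p.\tag{2}$$
Since $F_\varepsilon$ is bounded below in the chart, Lemma A.2 then gives
$$|Q(w+z/d)|\le Ce^{C|z|}\qquad(w\in2U,\ z\in\mathbb C^p,\ |z|\le rd).\tag{3}$$

**Needles.** Choose $g_1,\dots,g_{p-n}\in\mathcal I$ with independent gradients at $x_0$. Put
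$$\Phi^\varepsilon=\big(x+\varepsilon y,\ (g_i(x+\varepsilon y)/\varepsilon)_i\big),\qquad\Phi^0=\big(x,\ (\nabla g_i(x)\cdot y)_i\big).$$
The map $\Phi^0|_\Omega$ is an immersion at $w_0$. On $K$, the equality $\Phi^0(x,y)=\Phi^0(w_0)$ forces $r_0(x,y)=w_0$.

By compactness there are $c_0>0$ and a neighborhood $U_0\subset U$ of $w_0$ with the following property. For $w\in U_0$, the function $q_w=C^{-1}|\Phi^\varepsilon-\Phi^\varepsilon(w)|^2\in A_\ell^\varepsilon$ satisfies
$$0\le q_w\le1\text{ on }K,\qquad q_w(w')\ge c_0|w'-w|^2\text{ on }U,\qquad q_w\ge c_0\text{ on }K_{\rm out}.$$

Given $\delta>0$ and large $d$, let $k$ be the largest odd integer with $p\ell k\le\delta d$. Since $T_k(t)/t$ is an even polynomial,
$$\Gamma_w=\left(\frac{T_k(\sqrt{q_w})}{k\sqrt{q_w}}\right)^{2p}$$
belongs to $A^\varepsilon_{\lfloor\delta d\rfloor}$. It satisfies $\Gamma_w(w)=1$ and $\nabla\Gamma_w(w)=0$. From $|T_k(t)|\le\min(1,k|t|)$ we get
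$$0\le\Gamma_w\le1,\qquad\Gamma_w(w+z/d)\le C_\delta|z|^{-2p}\text{ in }U,\qquad\Gamma_w\le C_\delta d^{-2p}\text{ on }K_{\rm out}.\tag{4}$$

**The bodies $S^\varepsilon(w)$.** Limits of convex bodies are taken in the Hausdorff metric. We need three facts.

- **(S1)** For $w\in U$, the body $S^\varepsilon(w)$ contains a fixed ball and is contained in another. For the first inclusion use the components of $\Phi^\varepsilon$, and for the second use (3).
- **(S2)** In (1) we may require that $Q(w)=0$ and that $e$ be as large as we wish. Indeed, choose $\|Q\|_\infty<\theta<1$. For large $k$, add a small constant to $Q/\theta$ to obtain $\tilde Q$ with $\|\tilde Q\|_\infty<1$ and $T_k(\tilde Q(w))=0$. As $|T_k'|\ge k$ at the zeros of $T_k$, a multiple of $T_k\circ\tilde Q\in A^\varepsilon_{ke}$ has norm at most $\theta$ and gradient $k\nabla Q(w)$.
- **(S3)** If $(\varepsilon_j,w_j)\to(\varepsilon_*,w_*)$, then every limit point of $S^{\varepsilon_j}(w_j)$ contains $S^{\varepsilon_*}(w_*)$, by Lemma 1. Thus $\omega_\varepsilon(w)$ is jointly lower semicontinuous.

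### 7.3 The lower bound

**Lemma 2.** *If $d_j\to\infty$ and $(\varepsilon_j,w_j)\to(\varepsilon_*,w_*)$ in $[0,\varepsilon_0]\times U_0$, then*
$$\liminf_j d_j^{-p}\kappa^{\varepsilon_j}_{d_j}(w_j)\ge\frac{|S^{\varepsilon_*}(w_*)|}{(2\pi)^pF_{\varepsilon_*}(w_*)}.$$

*Proof.* Write $S=S^{\varepsilon_*}(w_*)$. Fix $0<\theta<1$ and $0<\delta<1-\theta$. By (S2), any $\xi\in\theta\operatorname{int}S$ is a finite sum
$$\xi=\sum_it_i\,\nabla Q_i(w_*)/e_i,\qquad t_i\ge0,\quad\sum_i t_i=\theta,$$
with $Q_i\in A^{\varepsilon_*}_{e_i}$, $\|Q_i\|_\infty<1$ and $Q_i(w_*)=0$. Lemma 1 provides $Q_{i,j}\in A_{e_i}^{\varepsilon_j}$ converging to $Q_i$. After subtracting constants we may assume $Q_{i,j}(w_j)=0$.

For $k$ divisible by $4$ and $|t|\le1$,
$$T_k(t)+\mathrm iT_{k+1}(t)=\cos(k\arcsin t)+\mathrm i\sin((k+1)\arcsin t).$$
Take such integers $k_i=t_id_j/e_i+O(1)$ and form the product $\prod_i(T_{k_i}+\mathrm iT_{k_i+1})(Q_{i,j})$. It lies in the complexification of $A^{\varepsilon_j}_{\theta d_j+O(1)}$, is bounded on $K$ uniformly in $j$, and equals $1$ at $w_j$. Its value at $w_j+z/d_j$ tends to $e^{\mathrm i\xi\cdot z}$.

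Let $W$ be a finite convex combination of such exponentials, and $W_j$ the corresponding combination of products. For large $j$, the real part of $\Gamma_{w_j}W_j$ lies in $A^{\varepsilon_j}_{d_j}$ and equals $1$ at $w_j$. By (4) and dominated convergence,
$$\limsup_j\frac{d_j^p}{\kappa_{d_j}^{\varepsilon_j}(w_j)}\le F_{\varepsilon_*}(w_*)\int_{\mathbb R^p}\min(1,C_\delta^2|z|^{-4p})\,|W(z)|^2dz.$$

Now let $W$ run through Riemann sums for $|\theta S|^{-1}\int_{\theta S}e^{\mathrm i\xi\cdot z}d\xi$. Since $|W|\le1$, we may pass to the limit in the integral. By Plancherel's theorem the limit is at most $(2\pi)^p/|\theta S|$. Let $\theta\to1$. ∎

### 7.4 Transport and the upper bound

By (3), rescalings of normalized elements form a normal family. The next lemma controls their limits near one point by the bodies at another.

**Lemma 3.** *Let $\varepsilon_j\ge0$ tend to $0$, let $d_j\to\infty$, and let $w_j,w_j'\to w_0$. Let $Q_j\in A_{d_j}^{\varepsilon_j}$ be normalized. Suppose that $Q_j(w_j+z/d_j)\to G(z)$ locally uniformly on $\mathbb C^p$, and that $S^{\varepsilon_j}(w'_j)\to S$. Then every finite real linear combination $H$ of real translates of $G$ satisfies*
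$$\nabla H(0)\in\big(\sup\nolimits_{\mathbb R^p}|H|\big)\,S.$$

*Proof.* **Step 1: vector fields.** There are polynomial vector fields $X_1,\dots,X_n$ on $\mathbb R^p$ that span $T_{x_0}V$ and satisfy $X_i\mathcal I\subset\mathcal I$. Indeed, Cramer's rule gives fields spanning $T_{x_0}V$ and annihilating $g_1,\dots,g_{p-n}$. They are tangent to $V$ near $x_0$, so $X_i\mathcal I$ vanishes on the irreducible component through $x_0$. Multiply them by a polynomial that vanishes on the other components but not at $x_0$.

Let $v_{n+1},\dots,v_p$ be a basis of the normal space at $x_0$. On $V\times\mathbb R^p$ put
$$D_i^\varepsilon=X_i(x)\cdot\partial_x+\frac{X_i(x+\varepsilon y)-X_i(x)}{\varepsilon}\cdot\partial_y\quad(i\le n),\qquad D_i^\varepsilon=v_i\cdot\partial_y\quad(i>n).$$
The coefficients are polynomials in $(x,y,\varepsilon)$. These fields send $P(x+\varepsilon y)$ to $(X_iP)(x+\varepsilon y)$ and to $\varepsilon(\partial_{v_i}P)(x+\varepsilon y)$, respectively. Hence
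$$D_i^\varepsilon A^\varepsilon_d\subset A^\varepsilon_{d+\ell}\tag{5}$$
for $\varepsilon>0$, and by Lemma 1 also for $\varepsilon=0$.

Let $\phi_a^\varepsilon$ be the time-one flow of $a\cdot D^\varepsilon=\sum_ia_iD_i^\varepsilon$. For $a\in\mathbb C^p$ with $|a|\le a_0$, it is defined on a large fixed ball of $\mathbb C^{2p}$, is holomorphic in $a$, and preserves $V_{\mathbb C}\times\mathbb C^p$.

For small real $a$, consider $r_\varepsilon\circ\phi_a^\varepsilon$ on $U$. It is the identity when $a=0$. Its derivative in $a$ is invertible at $(\varepsilon,a,w)=(0,0,w_0)$, because the first $n$ fields span the directions of $x$ and the others span the fiber. By the implicit function theorem there are real $a_j\to0$ such that $\Theta_j=r_{\varepsilon_j}\circ\phi_{a_j}^{\varepsilon_j}$ sends $w_j'$ to $w_j$. Moreover $\Theta_j\to\mathrm{id}$ in $C^1(U)$.

**Step 2: truncation of the flow.** Fix $\delta>0$. Put $k_j=\lceil\delta d_j\rceil$ and
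$$P_j=\sum_{l\le k_j}\frac{(a_j\cdot D^{\varepsilon_j})^lQ_j}{l!}.$$
By (5), $P_j\in A^{\varepsilon_j}_{d_j+\ell k_j}$. The full series equals $Q_j\circ\phi_{a_j}^{\varepsilon_j}$. By (2) and Cauchy's inequalities, for large $j$,
$$|P_j-Q_j\circ\phi_{a_j}^{\varepsilon_j}|\le2C^{d_j}(|a_j|/a_0)^{k_j}\le e^{-d_j}\tag{6}$$
on $K$ and on the complex chart. In particular $P_j-Q_j\circ\Theta_j\to0$ in $C^1(U)$. It follows from (3) that $P_j$ is uniformly bounded on $U$, hence on $K_{\rm in}$. It also follows that
$$P_j(w_j'+z/d_j)\to G(z)\quad\text{in }C^1_{\rm loc}(\mathbb R^p).$$

**Step 3: control away from the chart.** Let $b_j$ be the function $b(x+\varepsilon_jy)$ divided by its value at $w_j'$. Then $|b_j|\le M$ on $K$ for some $M>1$. Choose a polynomial $\chi$ with $\chi(0)=0$, $\chi(1)=1$ and $|\chi|\le1$ on $[-M,M]$. For example, $1-(1-t)^2(1-t^2/M^2)^l$ works for large $l$.

The function $\psi_j=\chi(b_j)(1-q_{w_j'})$ lies in $A_e^{\varepsilon_j}$ for a fixed $e$. It satisfies $\psi_j(w_j')=1$ and
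$$|\psi_j|\le\min\{1,\ C(|b(x)|+\varepsilon_j)\}\text{ on }K,\qquad|\psi_j|\le1-c_0\text{ on }K_{\rm out}.$$
We claim that $R_j=\psi_j^{k_j}P_j$ is bounded on $K$, uniformly in $j$. This is clear on $K_{\rm in}$. We divide $K_{\rm out}$ into two parts.

- Where $|b(x)|\le\tau$, (2) and (6) give $|R_j|\le2(C(\tau+\varepsilon_j))^{k_j}C^{d_j}$. This is bounded once $\tau=\tau(\delta)$ is small enough. Fix such a $\tau$.
- Where $|b(x)|\ge\tau$, the point $x$ lies in a compact subset of $Z^\circ$, which is open in $V$. So there is a compact $L\subset Z^\circ$ such that, for every $R>1$ and all large $j$, the real point $\phi_{a_j}^{\varepsilon_j}(x,y)$ lies in $L\times RB$. Lemma A.3 and (6) give $|P_j|\le C_\gamma e^{\gamma d_j}$ for every $\gamma>0$. For small $\gamma$, the factor $(1-c_0)^{k_j}$ absorbs this growth.

This proves the claim. Since $\psi_j$ has a maximum at $w_j'$, its gradient vanishes there, and $\psi_j^{k_j}(w_j'+z/d_j)\to1$ in $C^1_{\rm loc}$. Thus $R_j$ has degree at most $(1+C\delta)d_j$ in $A^{\varepsilon_j}$, and $R_j(w_j'+z/d_j)\to G(z)$ in $C^1_{\rm loc}$.

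**Step 4: conclusion.** Replacing $w_j$ by $w_j+z_0/d_j$ produces the translate $G(z_0+\cdot)$. By linearity we obtain elements of the same degree, uniformly bounded on $K$, whose rescalings at $w_j'$ tend to $H$.

Multiply them by $\Gamma_{w_j'}$. By (4), the supremum norms of the products have upper limit at most $\sup_{\mathbb R^p}|H|$. Their gradients at $w_j'$, divided by $d_j$, tend to $\nabla H(0)$. Definition (1) now gives $\nabla H(0)\in(1+C\delta)(\sup|H|)S$. Let $\delta\to0$. ∎

**Lemma 4.** *Let $\varepsilon_j\ge0$ tend to $0$, let $w_j\to w_0$, and suppose that $S^{\varepsilon_j}(w_0)\to S$. Then $S^{\varepsilon_j}(w_j)\to S$. Moreover, for any $d_j\to\infty$,*
$$\limsup_jd_j^{-p}\kappa_{d_j}^{\varepsilon_j}(w_j)\le\frac{|S|}{(2\pi)^pF(w_0)}.$$

*Proof.* We pass to subsequences freely. Let $h_S$ denote the support function of $S$.

Suppose $S^{\varepsilon_j}(w_j)\to S'$, and fix $v\in\mathbb R^p$. By (S2) there are $e_j\to\infty$ and $Q_j\in A_{e_j}^{\varepsilon_j}$ with $\|Q_j\|_\infty<1$ and $v\cdot\nabla Q_j(w_j)/e_j\to h_{S'}(v)$. Their rescalings converge to some $G$ with $|G|\le1$ on $\mathbb R^p$. Lemma 3, with $w_j'=w_0$, gives $\nabla G(0)\in S$. Hence $h_{S'}(v)\le h_S(v)$. Exchanging the two sequences of points gives $S'=S$.

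Next choose $Q_j\in A_{d_j}^{\varepsilon_j}$ with $d_j^p\|Q_j\|_2^2=1$ and $Q_j(w_j)^2=d_j^{-p}\kappa_{d_j}^{\varepsilon_j}(w_j)$. Let $G$ be a limit of the rescalings. It is entire, and bounded on $\mathbb R^p$ by (3). Fatou's lemma gives $F(w_0)\int G^2\le1$.

By Lemma 3, every $H$ in the span of the translates of $G$ satisfies $\sup|\partial_vH|\le h_S(v)\sup|H|$, with suprema over $\mathbb R^p$. The difference quotients of $H$ in the direction $v$ obey the same bound and remain in this span. Iterating, and letting the step tend to zero, we get
$$\sup|\partial_v^kG|\le h_S(v)^k\sup|G|.$$
Taylor's formula yields $|G(u+\mathrm iv)|\le e^{h_S(v)}\sup|G|$ for real $u,v$. By the Paley–Wiener–Schwartz theorem, $\widehat G$ is supported in $S$. Fourier inversion and the Cauchy–Schwarz inequality give $G(0)^2\le(2\pi)^{-p}|S|\int G^2$. ∎

### 7.5 No loss of mass

**Lemma 5.** *For every $\gamma>0$ there is a compact $L\subset\Omega$ such that*
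$$\limsup_d d^{-p}\int_{\Omega\setminus L}\kappa_d^0F\,d\mathrm{vol}\le\gamma.$$

*Proof.* Let $\mathcal H_d\subset L^2(F\,\mathrm{vol})$ be the space of restrictions to $\Omega$ of all polynomials of degree at most $d$ in $(x,y)$. Elements of $A^0_d$ depend only on $x$ and the normal component of $y$. So $A_d^0$ embeds isometrically in $\mathcal H_d$, and $\kappa_d^0\le\kappa_{\mathcal H_d}$.

The manifold $\Omega$ lies in the normal bundle of the regular part of $V$, a semialgebraic set of dimension $p$. Its Zariski closure therefore has dimension $p$, and $\dim\mathcal H_d$ is eventually a polynomial of degree $p$ in $d$.

Put $h=b(x)(1-|y|^2)$. This function has no zero on $\Omega$, and each set $\Omega\cap\{|h|\ge\eta\}$ is compact. Let $\Pi$ be the orthogonal projection onto $\mathcal H_d$, and let $J=\Pi h\Pi$, acting on $\mathcal H_d$.

Fix a small $\delta>0$ and let $k=\lceil\delta d\rceil$. For $Q\in\mathcal H_{d-k\deg h}$ we have $J^kQ=h^kQ$. Let $E\subset\Omega$ be the compact set given by Lemma A.1. Then
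$$\|J^kQ\|\ge(\min\nolimits_E|h|)^kC^{-d}\|Q\|\ge(2\eta)^k\|Q\|,\qquad 2\eta:=C^{-1/\delta}\min\nolimits_E|h|.$$
The subspace $\mathcal H_{d-k\deg h}$ thus meets the spectral subspace of $J$ for $(-2\eta,2\eta)$ only at zero. Its codimension is at most $C'\delta d^p$ for large $d$. So $J$ has at most $C'\delta d^p$ eigenvalues in that interval.

We finish with a trace comparison as in [19]. For a polynomial $\chi$, the operators $\Pi\chi(h)\Pi$ and $\chi(J)$ agree on a subspace of codimension $O(d^{p-1})$. By uniform approximation, their traces differ by $o(d^p)$ for every continuous $\chi$. Choose $\mathbf 1_{[-\eta,\eta]}\le\chi\le\mathbf 1_{(-2\eta,2\eta)}$. Then
$$\int_{|h|<\eta}\kappa_{\mathcal H_d}F\,d\mathrm{vol}\le\operatorname{tr}\Pi\chi(h)\Pi\le C'\delta d^p+o(d^p).$$
The constant $C'$ does not depend on $\delta$, which proves the lemma. ∎

### 7.6 Joint limit, proof of Theorem 1

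**The case $\varepsilon=0$.** Apply Lemmas 2 and 4 with $\varepsilon_j=0$. Together with (S1), they show that $\omega$ is continuous and positive, and that $\kappa_d^0F/s(d)\to\omega$ locally uniformly on $\Omega$. Each function $\kappa_d^0F/s(d)$ has integral $1$, since $\dim A^0_d=s(d)$. Lemma 5 therefore gives
$$\int_\Omega\omega\,d\mathrm{vol}=1.\tag{7}$$

**A bound for $\varepsilon>0$.** Let $L\subset\Omega$ be compact. For small $\varepsilon$, the map $(x,y)\mapsto x+\varepsilon y$ is injective on $L$ and pulls $\mu_\varepsilon$ back to $F_\varepsilon\,\mathrm{vol}$. Hence $\int_L\kappa_d^\varepsilon F_\varepsilon\,d\mathrm{vol}\le s(d)$. Cover $L$ by finitely many neighborhoods $U_0$, and let $d\to\infty$ with $\varepsilon$ fixed. Lemma 2 and Fatou's lemma give
$$\int_L\omega_\varepsilon\,d\mathrm{vol}\le1\qquad\text{for all small }\varepsilon.\tag{8}$$

**Continuity of the bodies.** Suppose that $\varepsilon_j\to0$ and $S^{\varepsilon_j}(w_0)\to S$. By (S3), $S\supset S^0(w_0)$. If the inclusion is strict, then $|S|>|S^0(w_0)|$.

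In that case, the first assertion of Lemma 4 and the continuity of $\omega$ provide $\gamma>0$ and a compact neighborhood $U'$ of $w_0$ on which $\omega_{\varepsilon_j}\ge\omega+\gamma$ for all large $j$. Everywhere else, $\liminf_j\omega_{\varepsilon_j}\ge\omega$ by (S3). Fatou's lemma and (8) yield
$$\int_L\omega\,d\mathrm{vol}+\gamma\,\mathrm{vol}(U')\le1$$
for every compact $L\supset U'$. This contradicts (7). Hence $S^\varepsilon(w_0)\to S^0(w_0)$ as $\varepsilon\to0$.

**Conclusion.** For arbitrary sequences $\varepsilon_j\to0$, $d_j\to\infty$ and $w_j\to w_0$, Lemmas 2 and 4 now give
$$\kappa_{d_j}^{\varepsilon_j}(w_j)/s(d_j)\to\omega(w_0)/F(w_0).$$
The limit is continuous and positive, and $w_0$ is arbitrary. Taking reciprocals gives the locally uniform convergence of Theorem 1. ∎

### 7.7 Proofs of Corollaries 1 and 2

*Corollary 1.* For compact $L\subset\Omega$, the Bergman measure of $\mu_\varepsilon$ pulls back on $L$ to $s(d)^{-1}\kappa_d^\varepsilon F_\varepsilon\,\mathrm{vol}$. By Theorem 1 and (7), these Bergman measures converge weakly to $\bar\omega\sigma$ in the joint limit.

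Now fix $\varepsilon$. The density of $\mu_\varepsilon$ is lower semicontinuous, and positive where $\operatorname{dist}(\cdot,Z)<\varepsilon$. For $\varepsilon'<\varepsilon$, the Legendre estimate in the proof of Lemma A.2 gives $|P|\le Cd^{p/2}\|P\|_{L^2(\mu_\varepsilon)}$ on $Z+\varepsilon'B$. Chebyshev's inequality on lines through points of $Z$ extends this bound to $Z+\varepsilon B$, at the cost of a factor $T_d(\varepsilon/\varepsilon')$.

So $\mu_\varepsilon$ has the Bernstein–Markov property. By (F1), its Bergman measures tend to the equilibrium measure of $Z+\varepsilon B$. The iterated limit must equal the joint limit. ∎

*Corollary 2.* The space $A_d^\varepsilon$ lies in the tensor product of the polynomials of degree at most $d$ in $x$ and in $y$. By (F2),
$$\kappa_d^\varepsilon(x,y)\le\Lambda_{\mu,d}(x)^{-1}\Lambda_{\nu,d}(y)^{-1}\le Cd^{\,n+p+1}.$$
Let $\widehat G$ be the empirical Gram matrix of a $\mu_\varepsilon$-orthonormal basis. The matrix Chernoff inequality [21], applied as in [8], gives for $0<\delta<1$
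$$\mathbb P(\|\widehat G-I\|>\delta)\le2s(d)\exp\Big(-\frac{\delta^2N}{3\sup_K\kappa_d^\varepsilon}\Big).$$
The right side tends to $0$. Outside this event, the ratio of the empirical to the exact Christoffel function lies in $[1-\delta,1+\delta]$ everywhere. ∎

### 7.8 Hypersurfaces, proof of Theorem 2

Since $\omega$ depends only on $V$, we may take $\mu$ and $\nu$ uniform. Then $\rho_x(t)=\rho_1(t)$ is a multiple of $(1-t^2)^{(p-1)/2}$. Its orthonormal polynomials $h_k$ are Gegenbauer polynomials. They have the parity of $k$, and it is classical that $h_k^2\rho_1dt$ tends weakly to $dt/(\pi\sqrt{1-t^2})$.

If $P=g^kP_1$ with $P_1\notin\mathcal I$, then $P^{[k]}=t^k|\nabla g|^kP_1\ne0$. Hence
$$A_d^0=\bigoplus_{0\le k\le d/m}t^kE_{k,\,d-mk},\qquad E_{k,D}=|\nabla g|^k\,\mathbb R_D[X]\big|_V.$$
As $|\nabla g|^2$ is a polynomial of degree at most $2m$, we have $E_{k,D}\subset E_{k-2,D+2m}$. We may therefore replace $t^k$ by $h_k(t)$, which makes the sum orthogonal.

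Let $\beta_{k,D}$ be the Bergman measure of $E_{k,D}$. By Section 7.6,
$$\sum_{0\le k\le d/m}\frac{\mathrm{HF}(d-mk)}{s(d)}\ \beta_{k,\,d-mk}\otimes h_k^2\rho_1dt\ \longrightarrow\ \omega\,\mathrm{vol}\quad\text{weakly}.\tag{9}$$
We have $\mathrm{HF}(D)=s(D)-s(D-m)$. So the total weight of the indices with $mk\ge ud$ tends to $(1-u)^p$.

**Part 1.** Indices with bounded $k$ have vanishing total weight. The limit in (9) is therefore the product of its first marginal and the arcsine law. Since $\omega$ is continuous, the identity holds at every point, and $\bar\omega$ is continuous.

**Part 2.** Put $\varphi=\log|\nabla g|$. If $\varphi$ is constant, then $\beta_{k,D}=\beta_{0,D}\to\mu_V$ by (F2), and (9) gives $\bar\omega\sigma=\mu_V$.

Otherwise, since $\mu_V$ has full support, we can choose $a_1$ with
$$a_0:=\int\varphi\,d\mu_V<a_1<\max_V\varphi.$$
Let $(P_i)$ be an orthonormal basis of $E_{0,D}$. For real $k\ge0$ put
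$$\mathcal L(k)=\frac1{2\,\mathrm{HF}(D)}\log\det\Big(\int P_iP_j\,e^{2k\varphi}d\mu\Big)_{i,j}.$$
Then $\mathcal L(0)=0$ and $\mathcal L'(k)=\int\varphi\,d\beta_{k,D}$. The determinant is a constant multiple of
$$\int\det(P_i(x_j))^2\,e^{2k\sum_j\varphi(x_j)}\prod_jd\mu(x_j),$$
so $\mathcal L$ is convex by Hölder's inequality, as in [4]. Consequently, uniformly in $k$,
$$\int\varphi\,d\beta_{k,D}\ge\mathcal L'(0)=a_0+o(1)\qquad(D\to\infty).\tag{10}$$

The variety $V_{\mathbb C}$ is irreducible, so Lemma A.1 applies with $E\subset\{\varphi>a_1\}$. It shows that the matrix defining $\mathcal L(k)$ is at least $e^{2ka_1}C^{-2(D+1)}I$. By convexity,
$$\int\varphi\,d\beta_{k,D}\ge\frac{\mathcal L(k)}k\ge a_1-\frac{D+1}{k}\log C.$$

Take $D=d-mk$, with $d$ large. The last expression is at least $(a_0+a_1)/2$ whenever $mk\ge u_0d$, for a suitable $u_0<1$. Use (10) for the other indices. Then (9) gives
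$$\int\varphi\,\bar\omega\,d\sigma\ge a_0+(1-u_0)^p\,\frac{a_1-a_0}{2}>a_0.$$

**Part 3.** On a sphere, $|\nabla g|$ is constant. Conversely, if $|\nabla g|$ is constant on $V$, then $g$ divides $|\nabla g|^2-\text{const}$. Compactness gives $m\ge2$. So the leading form $G$ of $g$ divides $\sum_i(\partial_iG)^2$. By hypothesis $G$ is squarefree.

If $p\ge3$, then $\{G=0\}$ is a smooth hypersurface of $\mathbb{CP}^{p-1}$ of degree at least $2$. Its Gauss map is finite, so its dual variety is a hypersurface. This dual lies in the irreducible quadric $\sum\xi_i^2=0$ and hence equals it. By biduality, $G$ is a multiple of $\sum x_i^2$.

If $p=2$, let $x\ne0$ be a complex zero of $G$. The vector $\nabla G(x)$ is nonzero and isotropic, and it is orthogonal to $x$ by Euler's identity. In $\mathbb C^2$ this forces $x$ to be isotropic. Being real and squarefree, $G$ is again a multiple of $x_1^2+x_2^2$.

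In both cases $V$ is a sphere.

**Part 4.** Suppose that $mk/d\to u\in(0,1)$, and put $D=d-mk$. Then $k=\alpha(u)D+o(D)$, so (F1) gives $\beta_{k,D}\to\mu_V^{\alpha(u)}$. Insert this in the first marginal of (9) and use dominated convergence. ∎

### 7.9 The ellipse, proof of Corollary 3

Put $\zeta=e^{\mathrm i\theta}$ and $q=(R-1)/(R+1)$. Up to an additive constant, $\varphi=\log|1-q\zeta^2|$. Polynomials of degree $D$ on the ellipse are the Laurent polynomials in $\zeta$ with exponents in $[-D,D]$. Thus $\mu_V^\alpha$ is the normalized Riesz measure of the largest subharmonic function $U_\alpha$ on $\mathbb C^*$ such that $U_\alpha\le|\log|\zeta||+O(1)$ and $U_\alpha\le-\alpha\varphi$ on the unit circle.

Let $\tilde\varphi$ be the bounded harmonic extension of $\varphi$ to both sides of the circle, and put $H_\alpha=|\log|\zeta||-\alpha\tilde\varphi$. The jump of the normal derivative shows that $H_\alpha$ has normalized Riesz measure
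$$\big(1+\alpha(1-\mathcal P(\theta))\big)\frac{d\theta}{2\pi},\qquad\mathcal P(\theta)=\frac{1-q^2}{|1-qe^{2\mathrm i\theta}|^2}\le R.$$
For $\alpha\le1/(R-1)$ this measure is nonnegative, so $U_\alpha=H_\alpha$.

For every $\alpha$, the maximum principle gives $U_\alpha\le H_\alpha$, with equality $\mu_V^\alpha$-almost everywhere. By de la Vallée Poussin's theorem [18, Theorem IV.4.5], on the set where two such functions touch, the Riesz measure of the smaller is at most that of the larger. Hence $\mu_V^\alpha$ is at most the positive part of the displayed measure.

Now apply Theorem 2(4) with $p=m=2$. We have
$$2(1-u)\big(1+\alpha(u)(1-\mathcal P)\big)=2-u(1+\mathcal P),$$
and the condition $\alpha(u)\le1/(R-1)$ means $u\le2/(1+R)$. The continuous density of $\bar\omega\sigma$ with respect to $\mu_V$ therefore lies between
$$\int_0^{2/(1+R)}\big(2-u(1+\mathcal P)\big)\,du\qquad\text{and}\qquad\frac{2}{1+\mathcal P}.$$
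At $\theta=0$ and $\theta=\pi$ we have $\mathcal P=R$, and both bounds equal $2/(1+R)$. The stated limit follows from Theorem 1 and Theorem 2(1). ∎

## Appendix: Technical lemmas

We use Sadullaev's theorem [17]. Let $Y$ be an irreducible complex affine variety and $E\subset Y$ a compact set that is not pluripolar in $Y$. Then for each compact $L\subset Y$ there is $C$ such that $\sup_L|P|\le C^{\deg P}\sup_E|P|$ for all polynomials $P$.

**Lemma A.1.** *Let $M$ be a real analytic submanifold of Euclidean space, of dimension $k$, whose complex Zariski closure $Y$ has dimension $k$. Equip $M$ with a continuous positive density. There is a compact $E\subset M$ such that, for each compact $L\subset Y$ and some $C=C(L)>1$,*
$$\sup_L|P|\le C^d\|P\|_{L^2(E)}\qquad(\deg P\le d,\ d\ge1).$$
*If $Y$ is irreducible, $E$ may be chosen inside any nonempty open subset of $M$.*

*Proof.* Each irreducible component of $Y$ contains an open piece of $M$. It therefore contains a point of $M$ that is regular in $Y$, and near that point it is the complexification of $M$. Choose a small real cube in a chart at one such point for each component. These cubes are non-pluripolar. Let $E$ be their union.

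Enlarge $L$ so that it contains, in each chart, a complex ball of twice the radius of a ball containing the cube. Put $\Sigma=\sup_L|P|$. On each cube, $P$ differs from its Taylor polynomial of degree $ad$ by at most $2^{-ad}\Sigma$. By Nikolskii's inequality, the supremum of that polynomial on the cube is at most $C(ad)^k$ times its $L^2$ norm. Sadullaev's theorem then gives
$$\Sigma\le C_1^d(ad)^k\big(\|P\|_{L^2(E)}+2^{-ad}\Sigma\big).$$
For a large fixed integer $a$, the last term is absorbed by the left side. ∎

**Lemma A.2.** *Let $Q$ be holomorphic, with $|Q|\le C_0^d$, on the ball of radius $8r$ in $\mathbb C^k$. Suppose that on the real ball of radius $3r$ either $\sup|Q|\le C_0$ or $d^k\int|Q|^2\le C_0$. Then*
$$|Q(w+z/d)|\le Ce^{C|z|}$$
*for real $|w|\le2r$ and complex $|z|\le rd$, with $C=C(k,r,C_0)$.*

*Proof.* For a large fixed $a$, the Taylor polynomial of degree $ad$ approximates $Q$ within $d^{-k}$ on the ball of radius $4r$. It suffices to bound this polynomial. Work on a cube of fixed size centered at $w$ and contained in the real ball of radius $3r$, rescaled to $[-1,1]^k$.

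In the first case, apply Bernstein's inequality in each variable. A polynomial of degree $l$ bounded by $1$ on $[-1,1]$ is bounded at $t\in\mathbb C$ by $(|t|+\sqrt{1+|t|^2})^l\le e^{l|t|}$.

In the second case, expand in products of orthonormal Legendre polynomials $L_l$. They satisfy $|L_l(0)|\le C$ and $|L_l'(0)|\le C(l+1)$. Their differential equation gives
$$L_l^{(i+2)}(0)=-(l-i)(l+i+1)L_l^{(i)}(0).$$
Hence $|L_l(t)|\le Ce^{(l+1)|t|}$. The expansion has $O(d^k)$ terms, and the Cauchy–Schwarz inequality concludes. ∎

**Lemma A.3.** *For each compact $L\subset Z^\circ$ and each $\gamma>0$ there are $R>1$ and $C$ such that every polynomial $Q(x,y)$ of degree at most $d$ satisfies*
$$\sup_{L\times RB}|Q|\le Ce^{\gamma d}\|Q\|_2.$$

*Proof.* Apply Lemmas A.1 and A.2 in finitely many charts of $Z^\circ\times\operatorname{int}B$. They give $|Q|\le C_Rd^{(n+p)/2}\|Q\|_2$ on $L\times R^{-1}B$. Chebyshev's inequality on lines through the origin in the variable $y$ extends this bound to $L\times RB$, at the cost of a factor $T_d(R^2)$. That factor is at most $e^{\gamma d/2}$ when $R$ is close to $1$. ∎
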